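# In-Between Uncertainty Emerges at a Critical Width in Optimally Trained MC Dropout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) dropout with one hidden ReLU layer cannot be confident at the data and uncertain between them. Deeper networks can represent such uncertainty, but experiments have suggested that the training objective does not select it. We prove that the objective can force it. For every dropout probability up to 1/2, there is an open set of regression problems on which every global minimiser with two hidden layers, and every near-minimiser, has in-between uncertainty. Its variance at the data is at most of the order of the weight decay λ, while its variance between the data is of order one, as in exact Bayesian inference. This occurs at widths of order 1/λ. We also prove that no other scaling of the width allows it, at any depth and for any dataset with non-constant labels. At the critical width, the network profits from using individual units to cancel its own dropout noise. These units have a vanishing effect at the data and a large one in between.

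## 1 Introduction

A Bayesian regression model becomes certain where it has many observations and stays uncertain in the gaps between them. Approximate inference in neural networks often loses this *in-between uncertainty* [7]. Foong, Burt, Li and Turner [5, 6] explained the loss for one hidden ReLU layer, where neither factorised Gaussian nor MC dropout [8] distributions can represent it. They also showed that two hidden layers can represent any mean and variance function. Their trained deep networks still lacked in-between uncertainty, even when initialised to have it, which pointed to the objective as a cause. They left open how the approximating family and the objective interact. Whether depth repairs simple approximations has been debated since [4].

For factorised Gaussians, Coker et al. [3] proved that the optimum reverts to the prior in wide networks with odd activations. For MC dropout, the variance is known not to contract as observations are repeated [12], and it has been computed for a linear layer [16]. There are also limit theorems for wide random networks [15] and for the training dynamics of shallow ones [2]. None of these determines the variance of a trained deep dropout network away from the data.

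We show that minimising the MC dropout objective can produce in-between uncertainty with two hidden layers, and we identify the only scaling of the width at which this is possible. The closest earlier idea is due to Helmbold and Long [9], who showed that optimal dropout networks can use negative weights to control dropout noise. Dropout has also been viewed as an erasure channel [10]. We prove that noise cancellation, combined with weight decay, forces a large variance between the data.

## 2 Theoretical Results

A network with $L$ hidden layers of $I$ units computes
$$h^0=x,\qquad h^l=\xi^l\odot\phi(W^lh^{l-1}+b^l),\qquad f(x)=W^{L+1}h^L+b^{L+1}\in\mathbb R,$$
where $\phi(a)=\max(0,a)$. The mask entries are independent, and equal $0$ with probability $p$ and $1$ with probability $q=1-p$. As in [6], inputs are not dropped.

A dataset consists of distinct inputs $x_1,\dots,x_N$, labels $y_n$, and weights $\pi_n>0$ summing to one. With $\theta$ denoting all weights and biases, the objective of [8] is
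$$J(\theta)=\mathcal E(\theta)+\lambda\|\theta\|^2,\qquad \mathcal E(\theta)=\sum_n\pi_n\,\mathbb E\,(f(x_n)-y_n)^2 .$$
It is continuous and coercive, so global minimisers exist.

Think of $\pi_n$ as the fraction of the observations made at $x_n$, and of $y_n$ as their mean. In the variational interpretation, $\lambda$ is proportional to the noise variance divided by the number of observations. As $\lambda\to0$, exact inference under a fixed nondegenerate Gaussian process prior has $\mathcal E=O(\lambda)$, and its variance at any other input stays bounded away from zero.

Accordingly, fix a dataset and consider a sequence of networks with $\lambda\to0$. We say that it **has in-between uncertainty** if $\mathcal E=O(\lambda)$ and the maximum of $\operatorname{Var}[f(x)]$ over the convex hull of the inputs stays bounded away from zero.

**Theorem 1 (Emergence).** *Let $L=2$ and $0<p\le1/2$. There are a nonempty open set of datasets with three inputs in $\mathbb R^2$, an interval of values of $\lambda I$, and constants $c,C>0$ with the following property. For each such dataset and all sufficiently large $I$, with $\lambda I$ in the interval, every global minimiser of $J$ satisfies*
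$$\mathcal E\le C\lambda\qquad\text{and}\qquad \operatorname{Var}[f(x)]\ge c$$
*at some point $x$ on a segment joining two inputs.*

Appendix A gives the datasets and the interval. It also extends the conclusion to near-minimisers and shows that $c$ is a fixed fraction, depending only on $p$, of the squared range of the labels.

**Theorem 2 (Other widths).** *Fix any dataset, any $L\ge1$ and any $p\in(0,1)$.*

*i. Every network has $\mathcal E\ge \frac pI\min_b\sum_n\pi_n(y_n-b)^2$.*

*ii. There is a constant $C$ such that, whenever $1/I\le\lambda\le1/2$, every global minimiser satisfies, for all $x$,*
$$\operatorname{Var}[f(x)]\le C(1+\|x\|^2)\Big(\frac1{\lambda I}+\lambda^{1/L}\Big)\min\Big\{1,\ \frac v\lambda\log\frac1\lambda\Big\},\qquad v=\sum_n\pi_n\operatorname{Var}[f(x_n)].$$

Part i is the linear-layer calculation of [16] applied to the last layer. It shows that networks with $I\ll1/\lambda$ cannot fit the data confidently. Part ii shows that networks with $I\gg1/\lambda$ are confident everywhere. Its last factor also rules out recalibration. If $\lambda I\gg\log(1/\lambda)$, multiplying all variances by $\lambda/v$ gives the Bayesian order at the data, but the variance still vanishes at every input.

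For $L=1$ the variance is convex in $x$ [6, theorem 2]. Together with theorems 1 and 2, this gives the following.

**Corollary.** *Fix a depth, a dropout probability and a dataset whose labels are not all equal. If a sequence of global minimisers has in-between uncertainty, then $L\ge2$ and $I=\Theta(1/\lambda)$. For every $p\le1/2$, such sequences exist with $L=2$.*

## 3 Illustrative Example

Up to a common scale factor, the data in theorem 1 are
$$x_1=(1,0),\quad x_2=(0,1/t),\quad x_3=(0,-1/t),\qquad (y_1,y_2,y_3)=(1,1,0),\tag{1}$$
with $t$ small and most observations at $x_1$. The feature $r(x)=\phi((1,t)\cdot x)$ fits them exactly. A first layer made of copies of $r$ passes on $S\,r(x)$, where $S=1+O(I^{-1/2})$ is the normalised number of surviving copies. This noise adds order $1/I$ to the loss.

Now add one unit $h(x)=\phi((1,0)\cdot x)$ with mask $\xi$, and let the second layer compute
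$$S\,r(x)+\alpha\,\phi\big(\xi h(x)-S\,r(x)\big).$$
A small offset keeps the second term active at $x_1$ when $\xi=1$. The output there is then $1+(1-\alpha)(S-1)$, so a fraction $\alpha$ of the noise is cancelled. The device saves order $1/I$ in loss and costs order $\lambda$ in weight decay.

Taking $h=r$ would cancel the same noise at $x_1$. Weight decay prefers the shorter vector $(1,0)$, and this choice creates uncertainty. In the limit $S\to1$:

| Input | $r$ | $h$ | Output if $\xi=0$ | Output if $\xi=1$ |
|---|---|---|---|---|
| $x_1$ | 1 | 1 | 1 | 1 |
| $x_2$ | 1 | 0 | 1 | 1 |
| $x_3$ | 0 | 0 | 0 | 0 |
| $(x_1+x_3)/2$ | 0 | 1/2 | 0 | $\alpha/2$ |

The variance tends to zero at the data and to $pq\alpha^2/4$ at the midpoint.

We do not claim that this network is the minimiser. The proof shows that every near-minimiser has the same first-layer geometry: its many small units point along $(1,t)$ and its few large units along $(1,0)$. With that geometry, noise can be cancelled without creating variance only by using ReLU kinks that offset each other. We show that this costs more than the network above.

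## 4 Discussion

The single hidden layer pathology does not extend to a general theorem about trained deep dropout networks. Depth can change what the objective selects, as well as what the family represents. However, the width must grow in proportion to the number of observations divided by the noise variance. Taking the width to infinity first misses the effect, and so does taking the noise to zero first.

These results do not show that MC dropout approximates the posterior. The agreement is in order of magnitude, and the uncertainty is a by-product of noise cancellation. Theorem 1 concerns particular datasets, its variance constant is not explicit, and it does not say that gradient descent finds a near-minimiser. We also use a single weight decay coefficient, whereas the experiments in [5, 6] scale the prior with the width. Theorem 1 remains open for $L\ge3$ and for $p>1/2$.

## References

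[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] L. Chizat, P. Marion, and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.

[3] B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. In *AISTATS*, 2022.

[4] S. Farquhar, L. Smith, and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. In *NeurIPS*, 2020.

[5] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. Pathologies of factorised Gaussian and MC dropout posteriors in Bayesian neural networks. In *4th Workshop on Bayesian Deep Learning (NeurIPS)*, 2019.

[6] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. In *NeurIPS*, 2020.

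[7] A. Y. K. Foong, Y. Li, J. M. Hernández-Lobato, and R. E. Turner. 'In-between' uncertainty in Bayesian neural networks. arXiv:1906.11537, 2019.

[8] Y. Gal and Z. Ghahramani. Dropout as a Bayesian approximation: Representing model uncertainty in deep learning. In *ICML*, 2016.

[9] D. P. Helmbold and P. M. Long. Surprising properties of dropout in deep networks. *Journal of Machine Learning Research*, 18, 2018.

[10] S. C. Marshall and J. H. Kirchner. Understanding polysemanticity in neural networks through coding theory. arXiv:2401.17975, 2024.

[11] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[12] I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. In *NeurIPS*, 2018.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

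[14] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

[15] J. Sicking, M. Akila, T. Wirtz, S. Houben, and A. Fischer. Characteristics of Monte Carlo dropout in wide neural networks. arXiv:2007.05434, 2020.

[16] F. Verdoja and V. Kyrki. Notes on the behavior of MC dropout. arXiv:2008.02627, 2020.

## A General Statement of Theorem 1

Define
$$\mathcal K_p=\begin{cases}[4,\ 1/p],&0<p\le1/10,\\ [\,0.9(3+1/q),\ 0.95(3+1/q)\,],&1/10<p\le1/2.\end{cases}$$
Put $\bar K=\max\mathcal K_p$, $\bar\rho=((5+2\bar K)/3)^{3/2}$, $t=1/(2\bar\rho)$ and $\tau=\sqrt{1+t^2}$. Note that $t<1/10$.

**Theorem 1 (Emergence).** *Let $L=2$ and $0<p\le1/2$. There are $\varepsilon,C>0$, depending only on $p$, such that the following holds. Suppose that:*

- *$R\ge1/\varepsilon$, and each input and label is within distance $\varepsilon$ of $R$ times its value in (1);*
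- *$\pi_2,\pi_3\le\varepsilon$ and $I\ge1/(\varepsilon\pi_2)$;*
- *$K:=pq^{1/3}R^2/(\lambda I)$ belongs to $\mathcal K_p$.*

*Then every $\theta$ with $J(\theta)\le(1+\varepsilon)\min J$ satisfies*
$$\mathcal E(\theta)\le C\lambda,\qquad \max_{x\in[x_1,x_2]\cup[x_1,x_3]}\operatorname{Var}[f(x)]\ge\varepsilon R^2 .$$

Fixing $R$ gives the statement in the main body.

## B Proof of Theorems

For theorem 1 we compare networks with finite objects that we call codes. Lemma 1 turns a code into a network, and lemma 2 allows us to turn a network into a code. Lemma 3 determines the geometry of the first layer. Lemmas 4 and 5 show that this geometry and a vanishing variance are incompatible with optimality. For theorem 2, lemma 6 bounds the training error, and we then compare a minimiser with the networks obtained by deleting one unit.

### B.1 Preliminary Lemmas

In the setting of theorem 1, put $\tilde f(x)=f(Rx)/R$, $\tilde x_n=x_n/R$ and $\tilde y_n=y_n/R$. The network $\tilde f$ has the same weights as $f$, with all biases divided by $R$. We use the rescaled objective
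$$\mathcal J=\frac{q^{4/3}}\lambda J=q^{4/3}\|\theta\|^2+K\,\frac{qI}p\sum_n\pi_n\,\mathbb E(\tilde f(\tilde x_n)-\tilde y_n)^2 .$$

An *array* is a tuple $(w,P,M_1,\dots,M_m)$ of vectors in a common finite-dimensional Euclidean space, with $m\ge0$. Its coordinates represent second-layer units, $P$ represents the input from the small first-layer units, and $M_j$ the input from the $j$th large one. For $\xi\in\{0,1\}^m$ define
$$z(\xi)=P+\sum_j\xi_jM_j,\qquad G_\xi(s)=w\cdot\phi\Big(sP+\sum_j\xi_jM_j\Big),\qquad g(\xi)=\sum_kw_kP_k\mathbf 1[z_k(\xi)>0].$$
With independent $\xi_j\sim\mathrm{Bernoulli}(q)$, put
$$\rho=\|w\|\Big(\tau\|P\|+q\sum_j\|M_j\|\Big),\qquad \Lambda=\sum_k|w_k|\big(\mathbb E\,\phi(z_k)^2\big)^{1/2},\qquad \Phi=3\rho^{2/3}+K(\mathbb E g^2+\Lambda^2).$$
The three terms of $\Phi$ account for weight decay, first-layer noise and second-layer noise.

An array is a *code* if, for every $\xi$, we have $G_\xi(1)=1$ and no coordinate of $z(\xi)$ is zero. Let $\Phi^*$ be the infimum of $\Phi$ over codes. The code with $m=0$ and $w=P=1$ shows that $\Phi^*\le4+2K$.

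**Lemma 1.** *Fix $K$. Consider a sequence of problems as in appendix A with $\varepsilon\to0$. Then $\limsup\min\mathcal J\le\Phi^*$.*

**Lemma 2.** *Let $z=c+\sum_{j=1}^n\eta_jC_j$, where $c$ and the $C_j$ are fixed vectors and the $\eta_j$ are independent $\mathrm{Bernoulli}(q)$. For every vector $w$ and integer $r\ge1$,*
$$\Big(\frac{qn}p\operatorname{Var}[w\cdot\phi(z)]\Big)^{1/2}\ge\Big|\mathbb E\sum_kw_k(z_k-c_k)\mathbf 1[z_k>0]\Big|-\|w\|\Big(\Big(r\sum_j\|C_j\|^2\Big)^{1/2}+\frac{B_p}{\sqrt r}\sum_j\|C_j\|\Big),$$
*where $B_p$ depends only on $p$.*

Write $e_1,e_2$ for the standard basis of $\mathbb R^2$, and $e_*=(1,t)/\tau$.

**Lemma 3.** *Consider a sequence of vectors $w$ and finite families of numbers $a_j\ge0$, unit vectors $\hat W_j$ and unit vectors $\hat u_j\in\mathbb R^2$. Put*
$$A=\sum_ja_j,\qquad P^{(i)}=\sum_ja_j\hat W_j\,\phi(\hat u_j\cdot e_i).$$
*Suppose that $A$ and $\|w\|$ are bounded, that $\|w\|A\le\bar\rho$, and that*
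$$w\cdot\phi(P^{(1)})\to1,\qquad w\cdot\phi(P^{(2)})\to t,\qquad A\le\tau\|P^{(1)}\|+o(1).$$
*Then $A-\tau\|P^{(1)}\|\to0$ and $\sum_ja_j\|\hat u_j-e_*\|\to0$.*

**Lemma 4.** *Let $p\le1/2$. Suppose an array satisfies $|G_\xi(s)-s|\le\nu$ for all $\xi$ and all $s\in[0,2]$. Then for every integer $m_0\ge1$,*
$$1+(3+1/q)\,\mathbb E|1-g|\le\rho+8\|w\|\sum_{j>m_0}\|M_j\|+22\,m_0\nu .$$

**Lemma 5.** *For $p\le1/2$ and $K\in\mathcal K_p$, we have $\Phi^*<K+\Psi$, where*
$$\Psi=\min_{0\le\gamma\le1}\Big\{3\big(1+(3+1/q)\gamma\big)^{2/3}+K(1-\gamma)^2\Big\}.$$

**Lemma 6.** *In the setting of theorem 2, part ii, every global minimiser has $\|\theta\|^2\le C$ and $\mathcal E\le C(1/I+\lambda^{1+1/L})$, where $C$ depends only on the dataset, $L$ and $p$.*

The lemmas are proved in appendix C.

### B.2 Proof of Theorem 1

Suppose that no $\varepsilon$ works with $C=q^{-4/3}(5+2\bar K)$. Take a sequence of counterexamples with $\varepsilon\to0$, and pass to a subsequence along which $K$ converges. Replacing $K$ by its limit changes $\mathcal J$ by a factor $1+o(1)$, so we treat $K$ as fixed. By lemma 1,
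$$\mathcal J(\theta)\le\Phi^*+o(1).\tag2$$
Eventually $\mathcal J\le5+2\bar K$. Hence $\|\theta\|$ is bounded and $\mathcal E\le C\lambda$. It is therefore the variance bound that fails, so $\operatorname{Var}[\tilde f]\to0$ uniformly on the two segments.

**Step 1: large and small units.** Let first-layer unit $j$ have incoming weights $u_j$, bias $v_j$ and outgoing weight vector $W_j$. Let $c$ be the vector of second-layer biases, $w/q$ the output weights and $b$ the output bias. Put $a_j=\|u_j\|\|W_j\|$, and let $\hat u_j,\hat W_j$ be the corresponding unit vectors, chosen arbitrarily for a zero vector.

As in [11], the arithmetic–geometric mean inequality gives
$$q^{4/3}\|\theta\|^2\ge q^{4/3}\Big(\frac{\|w\|^2}{q^2}+2\sum_ja_j\Big)\ge3\Big(q\|w\|\sum_ja_j\Big)^{2/3}.\tag3$$
In particular, $q\|w\|\sum_ja_j\le\bar\rho$.

Order the units so that $a_1\ge a_2\ge\cdots$. Along a further subsequence, each $a_j$ converges to some $a_j^\infty$, and $\sum_ja_j^\infty<\infty$.

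Let $\epsilon_0$ be the largest of $1/R$, the root mean squared errors of $\tilde f$ at $\tilde x_1$ and $\tilde x_2$, and its standard deviations on the two segments. The squared errors are $O(1/(I\pi_2))$, so $\epsilon_0\to0$. Choose $m\to\infty$, with $m<I$, so slowly that
$$m^2\,2^mp^{-m}\epsilon_0\to0,\qquad \sum_{j\le m}|a_j-a_j^\infty|\to0 .\tag4$$

Write $\xi$ for the masks of the first $m$ units and $\eta$ for the other first-layer masks. Every value of $\xi$ has probability at least $p^m$. Thus $\mathbb E[\tilde f(x)\mid\xi]$ is within $p^{-m}\epsilon_0$ of the label at $\tilde x_1$ and $\tilde x_2$. On the two segments it is within $p^{-m}\epsilon_0$ of $\mathbb E\tilde f(x)$.

The biases contribute $O(1/R)$ to $\tilde f$. Also $\sum_{j>m}a_j^2=O(1/m)$, so replacing each $\eta_j$ by $q$ changes the vector of second-layer preactivations by $o(1)$ in mean square. Hence, uniformly in $\xi$ and in bounded $x$,
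$$\mathbb E[\tilde f(x)\mid\xi]=w\cdot\phi\Big(q\sum_{j>m}a_j\hat W_j\phi(\hat u_j\cdot x)+\sum_{j\le m}\xi_ja_j\hat W_j\phi(\hat u_j\cdot x)\Big)+o(1).\tag5$$
Put $A=q\sum_{j>m}a_j$ and $P^{(i)}=q\sum_{j>m}a_j\hat W_j\phi(\hat u_j\cdot e_i)$. Taking $\xi=0$ at the first two inputs gives
$$w\cdot\phi(P^{(1)})\to1,\qquad w\cdot\phi(P^{(2)})\to t .\tag6$$
In particular, $\|w\|$ is bounded away from zero.

**Step 2: an array that accounts for the noise.** Put
$$C_j=W_j\,\phi(u_j\cdot\tilde x_1+v_j/R),\qquad P(\eta)=c/R+\sum_{j>m}\eta_jC_j .$$
The second-layer preactivation at $\tilde x_1$ is exactly $Z=P(\eta)+\sum_{j\le m}\xi_jC_j$. The estimates of step 1 give
$$\sum_j\|C_j-a_j\hat W_j\phi(\hat u_j\cdot e_1)\|\to0,\qquad \mathbb E\|P(\eta)-P^{(1)}\|^2\to0 .\tag7$$

Define an array $\mathcal A$ with one coordinate for each pair $(k,\eta)$. Its entries in that coordinate are
$$\sqrt{\Pr(\eta)}\;\big(w_k,\ P_k(\eta),\ C_{1,k},\dots,C_{m,k}\big).$$
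From now on, $G_\xi,g,\rho,\Lambda$ refer to $\mathcal A$. We have
$$G_\xi(s)=\mathbb E_\eta\,w\cdot\phi\Big(sP(\eta)+\sum_{j\le m}\xi_jC_j\Big),\qquad \rho=\|w\|\Big(\tau\|P^{(1)}\|+q\sum_{j\le m}a_j\phi(\hat u_j\cdot e_1)\Big)+o(1).\tag8$$

By the law of total variance,
$$\operatorname{Var}[\tilde f(\tilde x_1)]\ge\frac pq\sum_kw_k^2\,\mathbb E\,\phi(Z_k)^2+\mathbb E_\xi\operatorname{Var}_\eta[w\cdot\phi(Z)].$$
The first term is at least $p\Lambda^2/(qI)$, by the Cauchy–Schwarz and Jensen inequalities.

For the second term, apply lemma 2 for each fixed $\xi$. Its main term is $|g(\xi)|+O(1/R)$. Since $\sum_{j>m}\|C_j\|^2\to0$ and $\sum_j\|C_j\|$ is bounded, its error tends to zero uniformly in $\xi$ if $r\to\infty$ slowly. So the second term is at least $p(\mathbb Eg^2-o(1))/(qI)$.

Both $g$ and $\Lambda$ are bounded, and $\pi_1\to1$. With (3) we obtain
$$\mathcal J(\theta)\ge3\Big(q\|w\|\sum_ja_j\Big)^{2/3}+K(\mathbb Eg^2+\Lambda^2)-o(1).\tag9$$

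**Step 3: the array is nearly a code.** We have
$$G_\xi(1)=\mathbb E[\tilde f(\tilde x_1)\mid\xi]-b/R=1+O(p^{-m}\epsilon_0).$$
First decrease all $P$-entries by an arbitrarily small amount. This removes zero preactivations without changing any indicator $\mathbf 1[z_k(\xi)>0]$.

Next, for each mask $\xi^\circ$, let $d=1-G_{\xi^\circ}(1)$. If $d\ne0$, append a coordinate with
$$w_k=\operatorname{sgn}(d)\sqrt{2|d|},\qquad z_k(\xi)=\sqrt{2|d|}\,\Big(\tfrac12-\sum_j|\xi_j-\xi_j^\circ|\Big).$$
This $z_k$ is affine on $\{0,1\}^m$ and never zero. The new coordinate adds $d$ to the output at $\xi^\circ$ and nothing at other masks.

The result is a code. By (4), its values of $\rho$, $g$ and $\Lambda$ differ from those of $\mathcal A$ by $o(1)$. Hence $\Phi^*\le\Phi(\mathcal A)+o(1)$.

Combine this inequality with (2) and (9). The noise terms cancel, and (8) gives
$$A+q\sum_{j\le m}a_j\big(1-\phi(\hat u_j\cdot e_1)\big)\le\tau\|P^{(1)}\|+o(1).\tag{10}$$
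By (6) and (10), lemma 3 applies to the units $j>m$ with coefficients $qa_j$. So $A-\tau\|P^{(1)}\|\to0$, and the sum in (10) tends to zero. On the unit circle, $1-\phi(u\cdot e_1)$ vanishes only at $u=e_1$. We conclude that
$$\sum_{j>m}a_j\|\hat u_j-e_*\|\to0,\qquad \sum_{j\le m}a_j\|\hat u_j-e_1\|\to0 .\tag{11}$$
It also follows that $\rho=q\|w\|\sum_ja_j+o(1)$, so (9) becomes
$$\mathcal J(\theta)\ge\Phi(\mathcal A)-o(1).\tag{12}$$

**Step 4: vanishing variance is too expensive.** For $s\in[0,2]$, let $x(s)=(1,(s-1)/t)$. Then $e_*\cdot x(s)=s\,(e_*\cdot e_1)$ and $e_1\cdot x(s)=1$. By (5), (7), (8) and (11), uniformly in $s$ and $\xi$,
$$\mathbb E\Big[\tilde f\Big(\frac{x(s)}{1+|s-1|}\Big)\,\Big|\,\xi\Big]=\frac{G_\xi(s)}{1+|s-1|}+o(1).$$
The input on the left is within $o(1)$ of one of the two segments, and $\tilde f$ has a bounded Lipschitz constant. So the left side is independent of $\xi$ up to $o(1)$. At $\xi=0$, (6) and (7) give $G_0(s)=s+o(1)$. Therefore $G_\xi(s)=s+o(1)$ uniformly.

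Apply lemma 4 with $m_0$ fixed. By (4) and (7), the upper limit of its error terms is $O(\sum_{j>m_0}a_j^\infty)$, which can be made arbitrarily small. With $\gamma=\min\{1,\mathbb E|1-g|\}$, we get
$$\rho\ge1+(3+1/q)\gamma-o(1),\qquad \mathbb Eg^2\ge(1-\gamma)^2,\qquad \Lambda\ge\mathbb E\,G_\xi(1)=1-o(1).$$
By (12), $\mathcal J(\theta)\ge K+\Psi-o(1)$. This contradicts (2) and lemma 5. $\square$

### B.3 Proof of Theorem 2

**Part i.** Condition on all masks except those of the last hidden layer. Let $F$ be the conditional mean at $x_n$ and $b$ the output bias. By Cauchy–Schwarz, the conditional variance is at least $\frac p{qI}(F-b)^2$. For every $F$,
$$(F-y_n)^2+\frac p{qI}(F-b)^2\ge\frac p{qI+p}(y_n-b)^2\ge\frac pI(y_n-b)^2 .$$
Take expectations and sum over $n$ with weights $\pi_n$.

**Part ii.** Constants $C$ depend only on the dataset, $L$ and $p$. Put $\Delta=1/(\lambda I)+\lambda^{1/L}$. Lemma 6 gives $\|\theta\|\le C$ and $\mathcal E\le C\lambda\Delta$. Let $\ell=\sum_n\pi_n(f(x_n)-y_n)^2$, so that $\mathbb E\ell=\mathcal E$.

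For a hidden unit $j$ in any layer, let $\xi_j$ be its mask. Let $\mu_j$ be the sum of the squares of its incoming weights, bias and outgoing weights. Setting these parameters to zero has the same effect on $f$ as conditioning on $\xi_j=0$. Optimality therefore gives
$$\lambda\mu_j\le\mathbb E[\ell\mid\xi_j=0]-\mathcal E=\frac1p\,\mathbb E[(q-\xi_j)\ell]\le\frac qp\,\mathcal E .\tag{13}$$

Since $\|\theta\|\le C$, flipping $\xi_j$ changes $f(x)$ by at most $C(1+\|x\|)\mu_j$. The Efron–Stein inequality [1] bounds a variance by the sum of the expected conditional variances in each independent coordinate. Hence
$$\operatorname{Var}[f(x)]\le C(1+\|x\|^2)\,\Sigma,\qquad \Sigma=\sum_j\mu_j^2 .$$
As $\sum_j\mu_j\le2\|\theta\|^2$, (13) yields $\Sigma\le C\Delta$. This is the first bound.

For the second, let $X=\sum_j\mu_j(q-\xi_j)$. Then $\mathbb EX=0$ and $\mathbb EX^2\le\Sigma$, and (13) gives $p\lambda\Sigma\le\mathbb E[X\ell]$. If $v=0$, then $\ell$ is constant and $\Sigma=0$. Otherwise put $Y=\sum_n\pi_n(f(x_n)-\mathbb Ef(x_n))^2$, so that $\mathbb EY=v$ and $Y\le C$. Expanding $\ell$ around the predictive mean and applying Cauchy–Schwarz gives
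$$\mathbb E[X\ell]\le2\sqrt{\mathcal Ev\Sigma}+\mathbb E[XY].$$
For $\alpha>0$, Jensen's inequality and Hoeffding's lemma [1] give
$$\exp\big(\alpha\,\mathbb E[XY]/v\big)\le\mathbb E\big[(Y/v)e^{\alpha X}\big]\le(C/v)\,e^{\alpha^2\Sigma/8}.$$
Optimising over $\alpha$ shows that $\mathbb E[XY]\le v\sqrt{\Sigma\log(C/v)}$. Thus
$$\lambda^2\Sigma\le Cv\big(\mathcal E+v\log(C/v)\big).$$
Now use $v\le\mathcal E\le C\lambda\Delta$ and $\lambda\le\Delta\le2$. After enlarging the constant inside the logarithm, $v\log(C/v)$ is increasing over the relevant range. We obtain $\Sigma\le C(v/\lambda)\Delta\log(1/\lambda)$. $\square$

## C Proof of Lemmas

### C.1 Proof of Lemma 1

Fix a code. Discard the coordinates for which $w_k\phi(z_k)$ vanishes identically, which does not increase $\Phi$. First suppose that the normalised data are exactly (1). We build a network with zero biases.

The first layer has $m$ units $\phi(e_1\cdot x)$ with outgoing vectors $M_j$. It also has $I-m$ units $\phi((1,t)\cdot x)$, each with outgoing vector $P/(q(I-m))$.

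In the second layer, replace coordinate $k$ by $n_k$ copies, where
$$n_k/I\to|w_k|\big(\mathbb E\,\phi(z_k)^2\big)^{1/2}/\Lambda .$$
Divide the incoming weights of each copy by $\sqrt{n_k}$, and give it output weight $w_k/(q\sqrt{n_k})$. By homogeneity, we can rescale each first-layer unit, and the second layer as a whole, to attain equality in (3) without changing the function. Then $q^{4/3}\|\theta\|^2=3\rho^{2/3}$.

Let $S$ be the number of survivors among the $I-m$ identical units, divided by $q(I-m)$. Given the first-layer masks, the output at $\tilde x_1$ has mean $G_\xi(S)$ and variance
$$\frac pq\sum_k\frac{w_k^2}{n_k}\,\phi\Big(SP_k+\sum_j\xi_jM_{j,k}\Big)^2 .$$
No $z_k(\xi)$ is zero, so $G_\xi(s)=1+(s-1)g(\xi)$ on a fixed neighbourhood of $1$. The bounded variable $S$ has mean $1$ and variance $p/(q(I-m))$. It leaves that neighbourhood with exponentially small probability. Hence
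$$\frac{qI}p\,\mathbb E(\tilde f(\tilde x_1)-1)^2\to\mathbb Eg^2+\Lambda^2 .$$

At $\tilde x_2$ the first $m$ units vanish, and the network behaves as it does at $\tilde x_1$ with $\xi=0$. Its mean squared error is $O(1/I)$, which contributes $O(\pi_2)\to0$ to $\mathcal J$. At $\tilde x_3$ the output is exactly zero. So $\mathcal J\to\Phi$.

For perturbed data, put $\alpha_n=\tilde y_n-\tilde y_3$. Replace the two first-layer directions by $(\alpha_1,0)$ and $(\alpha_1,t\alpha_2)$, and precompose with the affine map sending the normalised inputs to (1). Give $f$ the output bias $y_3$. These changes move $\theta$ by $o(1)$, because the perturbation tends to zero before normalisation. They multiply the errors at the first two inputs by $\alpha_1,\alpha_2\to1$ and leave no error at the third. Again $\mathcal J\to\Phi$. Finally, take the infimum over codes. $\square$

### C.2 Proof of Lemma 2

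Let $F=w\cdot\phi(z)$, and let $D_jF$ be its value at $\eta_j=1$ minus its value at $\eta_j=0$. The variables $(\eta_j-q)/\sqrt{pq}$ are orthonormal. The Bessel and Cauchy–Schwarz inequalities give
$$\operatorname{Var}F\ge pq\sum_j(\mathbb ED_jF)^2\ge\frac p{qn}\Big(\sum_j\mathbb E[\eta_jD_jF]\Big)^2 .$$
When $\eta_j=1$,
$$\big|D_j\phi(z_k)-C_{j,k}\mathbf 1[z_k>0]\big|\le|C_{j,k}|\,\mathbf 1\big[|z_k|\le|C_{j,k}|\big].$$
So $\sum_j\mathbb E[\eta_jD_jF]$ differs from the expectation in the lemma by at most
$$\sum_k|w_k|\sum_j|C_{j,k}|\Pr\big(|z_k|\le|C_{j,k}|\big).\tag{14}$$

Write $\mathcal Q(X,d)=\sup_x\Pr(x\le X\le x+d)$. The Kolmogorov–Rogozin inequality [14] states that, for independent $X_i$, any $d>0$ and an absolute constant $B$,
$$\mathcal Q\Big(\sum_iX_i,d\Big)\le B\Big(\sum_i\big(1-\mathcal Q(X_i,d)\big)\Big)^{-1/2}.$$
Fix $k$, and suppose that $C_{j,k}\ne0$ is not among the $r$ largest coefficients of $z_k$ in absolute value. Take $d=|C_{j,k}|/2$ and cover $[-|C_{j,k}|,|C_{j,k}|]$ by four intervals of length $d$. The probability in (14) is then at most $4B/\sqrt{r\min(p,q)}=:B_p/\sqrt r$.

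The $r$ largest coefficients have total absolute value at most $(r\sum_jC_{j,k}^2)^{1/2}$. Insert both bounds in (14) and apply Cauchy–Schwarz in $k$. $\square$

### C.3 Proof of Lemma 3

Abbreviate $P=P^{(1)}$. Its norm is bounded away from zero, and $\|w\|\|P\|\le\bar\rho$. Write $P^{(2)}=\kappa P+Q$ with $Q\perp P$. Then $\kappa$ is bounded. Let $\hat P,\hat Q$ be the normalised vectors, with $\hat Q=0$ if $Q=0$. Put $n_j=\phi(\hat u_j)$, with $\phi$ applied coordinatewise.

For any orthonormal basis $(e,e')$ of $\mathbb R^2$,
$$(\hat W_j\cdot\hat P)(n_j\cdot e)+(\hat W_j\cdot\hat Q)(n_j\cdot e')\le1 .$$
Multiply by $a_j$ and sum, first with the basis $(e_1,e_2)$ and then with $(e_*,(-t,1)/\tau)$. This gives
$$A\ge\|P\|+\|Q\|,\qquad A\ge\frac{(1+t\kappa)\|P\|+\|Q\|}\tau .\tag{15}$$
Both coordinates of $n_j$ lie in $[0,1]$, so we also have $A\ge\hat P\cdot(P-P^{(2)})=(1-\kappa)\|P\|$.

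Suppose that $\kappa<0$ along a subsequence. Then
$$\|P^{(2)}\|\le|\kappa|\|P\|+\|Q\|\le2(A-\|P\|)\le t^2\|P\|+o(1).$$
This implies $t\le t^2\bar\rho+o(1)=t/2+o(1)$, which is impossible.

So eventually $\kappa\ge0$. Homogeneity and the Lipschitz property of $\phi$ then give $|\kappa-t|\le\|w\|\|Q\|+o(1)$. By (15) and $t\bar\rho=1/2$,
$$A\ge\tau\|P\|+\frac{\|Q\|}{2\tau}-o(1).$$
Together with the hypothesis, this shows that $Q\to0$, $\kappa\to t$ and $A-\tau\|P\|\to0$.

Finally, since $n_j\cdot e_*\ge0$,
$$\sum_ja_j\,n_j\cdot e_*\ge\hat P\cdot(P+tP^{(2)})/\tau=A-o(1).$$
On the unit circle, the continuous nonnegative function $1-\phi(u)\cdot e_*$ vanishes only at $u=e_*$. As $A$ is bounded, $\sum_ja_j\|\hat u_j-e_*\|\to0$. $\square$

### C.4 Proof of Lemma 4

Put $\delta=1/(4m_0)$ and $\beta=p/(2q)\le1/2$. Consider one coordinate and suppress its index. Write $d=\sum_j\xi_jM_j$ and $z=P+d$, and define
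$$T=\phi\big(|P|-|z|/\delta\big),\qquad H=(1+\beta)\phi(z)-\beta\phi(P)-\beta\phi(d).$$
The quantity $T$ is nonzero only near the kink. Direct calculation gives
$$\Big|\frac{\phi(z+\delta P)-\phi(z-\delta P)}{2\delta}-P\,\mathbf 1[z>0]\Big|=\frac T2 .$$
Sum over coordinates, and use the hypothesis at $s=1\pm\delta$, $s=1$ and $s=0$. For every $\xi$,
$$|1-g(\xi)|\le\frac12\sum_k|w_k|T_k+4m_0\nu,\qquad \sum_kw_kH_k\ge1-2\nu .\tag{16}$$

We claim that, for $\sigma=\pm1$,
$$\sigma H+(2+\beta)T\le\begin{cases}|d|+|P|,&P>0\text{ and }\sigma=1,\\ |d|+T/q,&\text{otherwise.}\end{cases}\tag{17}$$
Since $1/q=1+2\beta$, the second case says that $\sigma H+(1-\beta)T\le|d|$. If $P=0$, then $T=0$ and $H=\phi(d)$, so the claim holds. Otherwise we may take $P=\pm1$ by homogeneity. Using $T\le\phi(|P|-|z|)$, the claim follows from this table.

| $P$ | Range of $d$ | $H$ | Upper bound on $T$ |
|---|---|---|---|
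| $1$ | $d\ge0$ | $1+d$ | $0$ |
| $1$ | $-1\le d\le0$ | $1+(1+\beta)d$ | $-d$ |
| $1$ | $d\le-1$ | $-\beta$ | $1$ |
| $-1$ | $d\le0$ | $0$ | $0$ |
| $-1$ | $0\le d\le1$ | $-\beta d$ | $d$ |
| $-1$ | $d\ge1$ | $d-1-\beta$ | $1$ |

Next put $U=\sum_{j>m_0}|M_j|$. We show that
$$\mathbb ET\le q|P|+4U.\tag{18}$$
Since $T\le|P|$, this is clear if $|P|\le4U$ or if $T$ vanishes identically. Otherwise some mask has $|z|<\delta|P|\le|P|/4$. Then $\sum_{j\le m_0}|M_j|>|P|/2$, so $|M_j|>2\delta|P|$ for some $j$. Given the other masks, at most one value of $\xi_j$ makes $|z|<\delta|P|$. Hence $\Pr(T>0)\le\max(p,q)=q$, which proves (18).

Take expectations in (17) with $\sigma=\operatorname{sgn}w_k$, using (18) and $\mathbb E|d|\le q\sum_j|M_j|$. Multiply by $|w_k|$, sum over $k$ and apply Cauchy–Schwarz:
$$1-2\nu+(2+\beta)\sum_k|w_k|\,\mathbb ET_k\le\rho+8\|w\|\sum_{j>m_0}\|M_j\| .$$
The lemma follows from (16), because $2(2+\beta)=3+1/q\le5$. $\square$

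### C.5 Proof of Lemma 5

For $\alpha\in(0,1]$ and small $\delta>0$,
$$\phi(1-\alpha\delta\xi)+\alpha\,\phi(\xi-1+\delta)=1\qquad\text{for }\xi\in\{0,1\}.$$
So for any positive $w_1,w_2$ with $w_1^2+w_2^2=1$, we obtain a code with $m=1$ by taking
$$w=(w_1,w_2),\qquad P=\Big(\frac1{w_1},-\frac{\alpha(1-\delta)}{w_2}\Big),\qquad M_1=\Big(-\frac{\alpha\delta}{w_1},\frac\alpha{w_2}\Big).$$
Here $g(0)=1$. As $\delta\to0$, we have $g(1)\to1-\alpha$ and $\Lambda\to1$. Define
$$\rho_0=\sqrt{\frac1{w_1^2}+\frac{\alpha^2}{w_2^2}}+\frac{q\alpha}{w_2},\qquad \Upsilon=3\rho_0^{2/3}+K\big(p+q(1-\alpha)^2\big).$$
In every choice below, $3\rho_0^{2/3}<7$. Since $t<1/10$, the factor $\tau$ adds less than $0.03$ to the cost, so $\Phi^*\le K+\Upsilon+0.03$. It suffices to show that $\Upsilon\le\Psi-0.05$.

**Case 1: $p\le1/10$.** By concavity, $3(1+4\gamma)^{2/3}\ge3+5.77\gamma$ on $[0,1]$. Hence $\Psi\ge8.77-8.33/K$. Take $w_1=w_2$.

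For $4\le K\le10$, choose $\alpha=3/4$. Then $\rho_0\le2\sqrt2$ and $\Upsilon\le6+5K/32$. The difference between the two bounds is concave in $K$ and exceeds $0.06$ at both endpoints.

For $10\le K\le1/p$, choose $\alpha=1$. Then $\Upsilon\le3(2+\sqrt2)^{2/3}+1<7.81$, while $\Psi>7.93$.

**Case 2: $1/10<p\le1/2$.** Put $c=3+1/q\le5$. We first show that $\Psi=3+K$. Write $1+c\gamma=u^3$ and $u=1+v$, with $v\ge0$. Since $K\le0.95c$,
$$K(2\gamma-\gamma^2)\le\frac{0.95}5(u^3-1)(11-u^3).$$
The right side is at most $3(u^2-1)$, because
$$15(u+1)-0.95(u^2+u+1)(11-u^3)\ge1.5-4.95v+7.6v^2>0 .$$
So the minimum defining $\Psi$ is attained at $\gamma=0$.

Now take $\alpha=3/8$ and $w=(4/5,3/5)$, so that $\rho_0=5(\sqrt5+q)/8$. Since $K\ge0.9c$,
$$\Upsilon-\Psi\le3(\rho_0^{2/3}-1)-0.9\cdot\frac{39}{64}(3q+1).$$
At $q=1/2$ the right side is less than $1.30-1.37$. Its derivative in $q$ is at most $1.25-1.64<0$. $\square$

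### C.6 Proof of Lemma 6

Consider deterministic networks with $L$ hidden layers of arbitrary finite widths. Let $\mathcal N$ be the sum of their squared parameters, each divided by $q^k$, where $k\in\{0,1,2\}$ is the number of hidden units the parameter touches. Let $\mathcal R(y')$ be the infimum of $\mathcal N$ over networks taking the values $y'$ at the inputs. On label vectors we use the norm $\|d\|^2=\sum_n\pi_nd_n^2$.

**Continuity of $\mathcal R$.** Choose a direction $e$ for which the numbers $e\cdot x_n$ are distinct, and place a threshold $t_n$ just below each of them. After sorting, the features $\phi(e\cdot x-t_n)$ form an invertible triangular matrix on the inputs. So any label vector of norm one is realised by a combination $\psi$ of these features with bounded coefficients.

If $L\ge2$, carry $\phi(\psi)$ and $\phi(-\psi)$ through the remaining layers and subtract them at the output. This network has biases only in its first layer. Scaling all its parameters by $s>0$ therefore scales its output by $s^{L+1}$. Placing it in parallel with another network gives
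$$\mathcal R(y)\le\mathcal R(y')+C\|y-y'\|^{2/(L+1)} .\tag{19}$$
In particular, $\mathcal R(y)\le C$.

**Lower bound on $J$.** Let $\theta^\xi$ be the deterministic network obtained by removing the dropped units. A parameter touching $k$ hidden units survives with probability $q^k$, so $\mathbb E\,\mathcal N(\theta^\xi)=\|\theta\|^2$. By (19) and Jensen's inequality,
$$J(\theta)\ge\mathcal E+\lambda\mathcal R(y)-C\lambda\,\mathcal E^{1/(L+1)} .\tag{20}$$

**Upper bound on $\min J$.** We use Maurey's sampling argument [13], layer by layer. Take an interpolating network with $\mathcal N\le\mathcal R(y)+\delta$, where $\delta\le1$. Define $\mu_j$ as in appendix B.3, and remove units with $\mu_j=0$. Within each layer let $s_j$ be the probability distribution proportional to $\mu_j$, so that $\mu_j\le Cs_j$.

Independently draw $I$ units $j(1),\dots,j(I)$ from this distribution in each layer. Multiply the incoming weights, bias and outgoing weights of each copy of unit $j$ by $(qIs_j)^{-1/2}$. The resulting parameters $\hat\theta$ satisfy $\mathbb E\|\hat\theta\|^2=\mathcal N$.

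Fix a training input, and let $z_k$ denote the original preactivations. After undoing the scale factors, the preactivations of the sampled dropout network are $\hat z_k=z_k$ in the first layer. In later layers, including the output, they are
$$\hat z_k=b_k+\frac1I\sum_{i=1}^I\frac{\xi_i\,W_{k,j(i)}\,\phi(\hat z_{j(i)})}{q\,s_{j(i)}} .$$
Given the preceding preactivations, this has mean $b_k+\sum_jW_{kj}\phi(\hat z_j)$ and variance at most $(qI)^{-1}\sum_jW_{kj}^2\hat z_j^2/s_j$.

We show by induction over layers that
$$\mathbb E(\hat z_k-z_k)^2\le\frac CI\sum_jW_{kj}^2 .$$
The hypothesis for the preceding layer gives $\sum_j\mathbb E(\hat z_j-z_j)^2\le C/I$, which controls the conditional mean. It also gives $\mathbb E\hat z_j^2\le C\mu_j\le Cs_j$, which controls the conditional variance. This completes the induction.

Hence $\mathbb E\,J(\hat\theta)\le C/I+\lambda(\mathcal R(y)+\delta)$, with $C$ independent of $\delta$. Letting $\delta\to0$ gives
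$$\min J\le\lambda\mathcal R(y)+C/I .\tag{21}$$

At a global minimiser, (21) and $\lambda I\ge1$ imply $\|\theta\|^2\le C$. Comparing (20) with (21) gives $\mathcal E\le C/I+C\lambda\mathcal E^{1/(L+1)}$, and therefore $\mathcal E\le C(1/I+\lambda^{1+1/L})$. $\square$
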